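# Which Fairness Objectives Can Be Learned Exactly? A Characterization for Online Job Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy repeatedly divides a job among $m$ machines whose rewards are chosen by an unrestricted adversary. It is evaluated by a smooth concave welfare function $W$ of the cumulative rewards $R$, and it competes with the best fixed division. The standard sufficient condition for vanishing regret is convexity of the offline optimum, which fails for basic fairness objectives. We prove that the $\alpha$-fair objectives $W(R_1^{1-\alpha},\dots,R_m^{1-\alpha})$ admit vanishing regret for every $\alpha\in[0,1)$ if and only if $W$ is an increasing transform of a homogeneous log-submodular function. For a single strictly quasi-concave $W$, the same condition is necessary and sufficient for attaining the first-order optimality condition, which for logarithmic welfare is proportional fairness. One policy handles the whole class, with approximation factor $1+O(T^{-1/2})$ over $T$ rounds, even under integral allocations and bandit feedback. This gives asymptotically exact proportional fairness and core guarantees for any number of overlapping groups. It also gives no regret for homothetic gross-substitutes welfare and an online Kiefer–Wolfowitz theorem. The main tool is an inequality for doubly nonnegative matrices.

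## 1 Introduction

An algorithm that distributes opportunities among people should be judged by how those opportunities add up over time, and its guarantees should not depend on well-behaved data. Consider a platform that decides in each round which type of user sees a job advertisement. The value of reaching a type changes unpredictably and is observed only when that type is chosen. The groups whose treatment matters overlap, since each type has an age, a gender and an ethnicity. Fairness is therefore expressed by a concave, and usually non-separable, function $W$ of the rewards accumulated by the types. For which $W$ can the platform match the best fixed allocation in hindsight?

This is the reward version of the online job scheduling problem of Even-Dar et al. [1]. They showed that regret can be made to vanish if the offline optimum is convex in the cumulative demand. Sinha et al. [2] observed that this condition fails for the $\alpha$-fair objective $\sum_iR_i^{1-\alpha}/(1-\alpha)$ with $0<\alpha<1$. Their `OPF` policy, which applies in a more general allocation model, attains this objective up to the factor $(1-\alpha)^{-(1-\alpha)}$. They asked how far such methods extend, and what can be done for scheduling when $\alpha>1$. In this paper we identify a property of $W$ that governs when no factor needs to be lost.

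**On the hardness of the problem:** The marginal value of serving a machine is determined by the rewards at the end of the horizon. These depend on future demands and on the policy's own future actions. `OPF` uses the current gradient in place of the terminal one, and this is the source of its approximation factor. Blackwell's theorem for convex sets [3] does not apply directly, because the set of good outcomes need not be convex. Finally, when groups overlap, serving one machine changes the marginal values of the others, so the machines cannot be analyzed separately.

**Related work:** Bernstein and Shimkin [4] and Mannor et al. [5] treat global objectives outside the convexity condition by relaxing the benchmark. Rakhlin et al. [6] give general sufficient conditions for learning non-additive objectives. Spinat [7] characterizes approachable non-convex sets through the existence of a suitable subset, which leaves open which objectives have one. Si Salem et al. [8] obtain vanishing $\alpha$-fair regret by restricting the adversary. Both [8] and [2] show that vanishing regret is impossible in general allocation problems.

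In competitive analysis the policy sees the demand before acting, and the benchmark may change its allocation in every round. Results in that model cover separable concave returns [9], objectives with diminishing returns [10], generalized means [11] and broad classes of equity objectives [12]. For public goods, Banerjee et al. [13] obtain logarithmic approximations to proportional fairness, given binary values or predictions. Our benchmark is the static one of [1, 2], and our guarantees are asymptotically exact.

We borrow several tools. Tracking a simulated play through a saddle point is the idea behind response-based approachability [4] and, earlier, control with a guide [14]. We combine it with exponential weights [15] and the confidence bonus of `Exp3.P` [16]. Our subproblem is of Eisenberg–Gale type [17], and two-phase adversaries already appear in [2].

**Our contributions:** We say that $W$ has *diminishing relative returns* if it is an increasing transform of a homogeneous function whose logarithm is submodular.

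- Theorem 1 gives a policy with approximation factor $1+O(T^{-1/2})$ for every such $W$. The guarantee holds for the terminal gradient, which is stronger than no regret. It does not depend on the curvature of $W$ or on the number of groups.
- Theorem 2 is the converse. Diminishing relative returns is necessary for learning all $\alpha$-fair versions of $W$. If $W$ is strictly quasi-concave, it is also necessary for the terminal-gradient guarantee for $W$ alone, and for ordinary no regret when $m=2$.
- Theorem 3 gives the same rate, with high probability, for integral allocations and bandit feedback.
- Proposition 1 shows that for $\alpha>1$ the best factor that is independent of the demand range is exactly $m$.

## 2 Problem Formulation

Let $m\ge2$ and $\Omega=(0,\infty)^m$, and let $\Delta$ be the probability simplex in $\mathbb R^m$. Products, quotients, powers and inequalities between vectors are coordinatewise.

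In round $t=1,\dots,T$ the policy chooses $y(t)\in\Delta$. The demand $x(t)$ is then revealed, and machine $i$ earns $x_i(t)y_i(t)$. Write
$$X(T)=\sum_{t\le T}x(t),\qquad R(T)=\sum_{t\le T}x(t)y(t),\qquad \bar X=\frac{X(T)}T,\qquad \bar R=\frac{R(T)}T .$$
The policy knows $T$. It must give each machine some positive reward, so that $\bar R\in\Omega$.

> **Assumption 1.** $x(t)\in[\ell,L]^m$ for known constants $0<\ell<L$. We write $\delta=\ell/L$.
>
> **Assumption 2.** The welfare function $W:\Omega\to\mathbb R$ is concave and twice continuously differentiable, and all its first partial derivatives are positive.

The offline optimum and the regret are
$$W^*(X)=\sup_{y\in\Delta\cap\Omega}W(Xy),\qquad \mathrm{Regret}_T=W^*(\bar X)-W(\bar R).$$
We use three maps derived from $W$:
$$g(R)=\frac{\nabla W(R)}{\langle\nabla W(R),R\rangle},\qquad h(R)=\frac1{g(R)},\qquad s(R)=R\,g(R)\in\Delta .$$
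By concavity, for $R,S\in\Omega$,
$$\langle g(R),S\rangle\le1\ \Longrightarrow\ W(S)\le W(R).\tag{1}$$
Since $R=h(R)s(R)$, this says that under the demand $h(R)$ the fixed allocation $s(R)$ is optimal and yields the rewards $R$.

A more demanding measure than regret values all rewards at the terminal gradient:
$$\rho_T=\max_{y\in\Delta}\frac{\langle\nabla W(\bar R),\bar Xy\rangle}{\langle\nabla W(\bar R),\bar R\rangle}=\max_i\frac{\bar X_i}{h_i(\bar R)} .\tag{2}$$
The inequality $\rho_T\le1$ is the first-order optimality condition. For logarithmic welfare it is proportional fairness [18].

**Definition 1.** $W$ is *learnable* if for every range $[\ell,L]$ there are policies, one for each $T$, with $\limsup_T\sup_x\mathrm{Regret}_T\le0$. It is *first-order learnable* if for every range there are policies with $\limsup_T\sup_x\rho_T\le1$.

> **Lemma 1.** Always $W(\bar R)\ge W^*(\bar X/\rho_T)$. Policies that witness first-order learnability also witness learnability.

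**Definition 2.** $W$ has *diminishing relative returns* (DRR) if

1. $g(\tau R)=g(R)/\tau$ for all $\tau>0$, and
2. $R\le S$ implies $g(R)\ge g(S)$.

> **Lemma 2.** Suppose that condition 1 holds. Then $M(R)=-Dg(R)$ is symmetric and positive semidefinite, and $M(R)R=g(R)$. Moreover $g=\nabla\ln F$ for a positive function $F$ that is homogeneous of degree one, and $W$ is a strictly increasing function of $F$.

Both lemmas are proved in Appendix 6.1. Conversely, any increasing transform of such an $F$ has $g=\nabla\ln F$ and satisfies condition 1. The diagonal of $M$ is nonnegative by Lemma 2. Given condition 1, condition 2 therefore says exactly that $\partial_i\partial_j\ln F\le0$ for $i\ne j$, which is submodularity of $\ln F$.

For $0\le\alpha<1$, the *$\alpha$-fair version* of $W$ is
$$W_\alpha(R)=W(R^{1-\alpha}).$$
Taking $W(R)=\sum_iR_i$ gives the objective of [2], up to a constant factor. The function $W_\alpha$ satisfies Assumption 2 and is strictly concave when $\alpha>0$. Its maps are
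$$g^{(\alpha)}(R)=R^{-\alpha}g(R^{1-\alpha}),\qquad s^{(\alpha)}(R)=s(R^{1-\alpha}).\tag{3}$$
In particular, $W_\alpha$ has DRR whenever $W$ does.

### 2.1 Examples

**Example 2.1 (Overlapping groups and public goods).** There are $n$ groups with positive weights $w_k$ summing to one. Group $k$ has utility $(AR)_k$, where $A$ is a known nonnegative $n\times m$ matrix with no zero row or column. In advertising, $A_{ki}$ indicates whether type $i$ belongs to group $k$. The same model describes a shared cache of capacity one in which user $k$ requests file $i$ at rate $A_{ki}x_i(t)$. There each file has a fixed audience and adversarial popularity.

Let $\phi_\alpha(r)=r^{1-\alpha}/(1-\alpha)$ and $\phi_1=\ln$. For $0\le\alpha\le1$, the welfare $W(R)=\sum_kw_k\phi_\alpha((AR)_k)$ has
$$g_i(R)=\frac{\sum_kw_kA_{ki}(AR)_k^{-\alpha}}{\sum_kw_k(AR)_k^{1-\alpha}} .$$
This is homogeneous of degree $-1$. Its numerator is nonincreasing and its denominator is nondecreasing, so $W$ has DRR.

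For $\alpha=1$, equation (2) reads
$$\sum_kw_k\frac{(A(\bar Xy))_k}{(A\bar R)_k}\le\rho_T\qquad\text{for all }y\in\Delta .$$
As in the offline theory [19], this implies a core guarantee. Suppose that a coalition $C$ takes its share $\sum_{k\in C}w_k$ of every job and divides it in any fixed way. Then it cannot improve the utility of all its members by a factor greater than $\rho_T$.

**Example 2.2 (Gross substitutes).** The offline problem is that of a consumer with unit budget facing prices $1/X$. Suppose that condition 1 holds and that $h$ is a bijection of $\Omega$, so the consumer's demand function is $D=h^{-1}$. The gross substitutes property says that $D_i(X)$ is nonincreasing in $X_j$ for $j\ne i$.

This property implies DRR. Given $R\le S$, let $\tau=\max_ih_i(R)/h_i(S)$, attained at $i$. Then $R_i=D_i(h(R))\ge D_i(\tau h(S))=\tau S_i$, so $\tau\le1$.

**Example 2.3 (Experimental design).** Experiment $i$ measures the inner product of an unknown parameter with $f_i\neq0$, and the vectors $f_i$ span $\mathbb R^n$. Its precision in round $t$ is $x_i(t)$. The information matrix is $\mathcal I(R)=\sum_iR_if_if_i^\top$. The criterion $W=\ln\det\mathcal I$ has $g_i(R)=f_i^\top\mathcal I(R)^{-1}f_i/n$, so it has DRR. Equation (2) becomes
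$$f_i^\top\mathcal I(R(T))^{-1}f_i\le\frac{\rho_T\,n}{X_i(T)}\qquad\text{for every }i .$$
At $\rho_T=1$ this is the Kiefer–Wolfowitz bound [20] for a design chosen with the precisions known in advance.

## 3 Designing an exact no-regret policy

In Sections 3.1 and 3.2 we assume that $W$ has DRR. The map $h$ is then nondecreasing and homogeneous of degree one. We may therefore rescale the demands to lie in $[\delta,1]^m$, and use sums instead of averages in (2). The goal is to achieve $X(T)\le h(R(T))$ approximately.

We first maintain this inequality exactly when each demand is known before the allocation is chosen. We then apply that procedure to simulated demands and make the real play track the simulation.

### 3.1 Maintaining first-order optimality with one round of lookahead

Suppose that $X=h(R)$ and that a demand $\xi$ arrives. Raising the rewards by $d$ uses a fraction $\sum_id_i/\xi_i$ of the job. It makes room for $h(R+d)-h(R)$ additional demand. The next inequality says that this exchange is always affordable.

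> **Lemma 3.** Let $R\in\Omega$ and $d\ge0$. Then $h_i(R+d)>h_i(R)$ whenever $d_i>0$, and
> $$\sum_{i:\,d_i>0}\frac{d_i}{h_i(R+d)-h_i(R)}\le1 .$$

**Proof outline:** The matrix $M(R)$ is positive semidefinite by Lemma 2 and has nonnegative entries by DRR. For infinitesimal $d$, the claim is $\sum_id_ig_i^2/(Md)_i\le1$. We prove this using the AM–GM inequality on the entries of $M$ and the Cauchy–Schwarz inequality on its quadratic form. Integration along a segment gives the finite version. See Appendix 6.2.

> **Lemma 4 (Ratchet step).** Let $\hat R,\xi\in\Omega$ and $0\le\hat X\le h(\hat R)$. The concave program
> $$\max_{d\ge0}\ \ \ln F(\hat R+d)-\sum_i\frac{d_i}{\hat X_i+\xi_i}\tag{4}$$
> has a solution. Every solution satisfies $\hat X+\xi\le h(\hat R+d)$ and $\sum_id_i/\xi_i\le1$.

*Proof.* A solution exists because $F(S)\le F(\mathbf 1)\max_iS_i$, so the first term grows at most logarithmically. The optimality conditions give $h_i(\hat R+d)\ge\hat X_i+\xi_i$, with equality when $d_i>0$. For those $i$,
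$$\xi_i=h_i(\hat R+d)-\hat X_i\ge h_i(\hat R+d)-h_i(\hat R).$$
Now apply Lemma 3. $\square$

Program (4) contains no capacity constraint, yet its solution never needs more than one job.

### 3.2 The online policy and its regret analysis

The policy keeps a simulated cumulative demand $\hat X$ and a simulated cumulative reward $\hat R$. The vector $U$ bounds how far the real demand exceeds the simulated demand. The vector $V$ records how far the real reward lags behind the simulated reward.

**Algorithm 1: The `Ratchet` policy**

*Input:* parameters $\eta>0$ and $0<\gamma<1/m$, and an oracle for (4).

*Initialize* $\hat R=\mathbf 1$ and $\hat X=U=V=0$. In each round:

1. Set $a_i=e^{\eta U_i}$ and $b_i=e^{\eta V_i}$.
2. Visit the machines in decreasing order of $b_i$. Let $q_i$ be the smaller of $a_i/b_i$ and the part of the unit job not yet assigned. Set $\theta_i=b_iq_i/a_i\in[0,1]$.
3. If $\sum_iq_i=1$, set $\lambda=\min\{b_i:q_i>0\}$. Otherwise set $\lambda=0$. Define the simulated demand by $\xi_i=\min\{1,\lambda/b_i\}$.
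4. If $\lambda>0$, let $d$ solve (4). Otherwise let $d=0$. Update $\hat X\leftarrow\hat X+\xi$ and $\hat R\leftarrow\hat R+d$.
5. Play any $y\in\Delta$ with $y\ge(1-m\gamma)q+\gamma\mathbf 1$, and observe $x$.
6. Set $u=\theta(x-\xi)$ and $v=d-qx$. Update $U\leftarrow U+u$ and $V\leftarrow V+v$.

Each round takes one sort and at most one concave maximization over the orthant. By Lemma 4, the inequality $\hat X\le h(\hat R)$ holds at all times.

> **Lemma 5.** For any positive weights $a,b$ and any $x\in[0,1]^m$, steps 2–6 give $0\le d\le\mathbf 1$, $\ u,v\in[-1,1]^m$, and
> $$u\ge x-\xi,\qquad\langle a,u\rangle+\langle b,v\rangle\le0 .$$

**Proof outline:** The allocation $q$ maximizes the $b$-weighted reward under the demand $\xi$, so the simulation cannot earn more than $q$ would. A machine that receives less than $a_i/b_i$ is given the largest possible simulated demand. See Appendix 6.3.

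> **Theorem 1 (Guarantee of the `Ratchet` policy).** Let $W$ have DRR, and suppose that
> $$\varepsilon_T=\frac{4m}\delta\sqrt{\frac{\ln(2m)}T}<1 .$$
> Run Algorithm 1 with $\eta=\sqrt{\ln(2m)/T}$ and $\gamma=3\eta/\delta$. Then, for every demand sequence,
> $$\rho_T\le\frac1{1-\varepsilon_T}\qquad\text{and}\qquad F(R(T))\ge(1-\varepsilon_T)\sup_{y\in\Delta\cap\Omega}F(X(T)y).$$

*Proof.* Let $\Phi=\sum_i(e^{\eta U_i}+e^{\eta V_i})$, which starts at $2m$. By Lemma 5 and the bound $e^z\le1+z+z^2$ for $|z|\le1$, each round multiplies $\Phi$ by at most $1+\eta^2$. After $T$ rounds we therefore have
$$U_i,V_i\le\ln(2m)/\eta+\eta T=2\eta T .$$

Since $u\ge x-\xi$ and $X_i(T)\ge\delta T$, it follows that $\hat X\ge(1-2\eta/\delta)X(T)$. Since $\eta T\ge1$, we also have
$$\hat R_i=1+V_i+\sum_tq_i(t)x_i(t)\le3\eta T+\sum_tq_i(t)x_i(t).$$
Step 5 then gives
$$R_i(T)\ge(1-m\gamma)\sum_tq_i(t)x_i(t)+\gamma\delta T\ge(1-m\gamma)\hat R_i .$$
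By monotonicity and homogeneity of $h$,
$$h(R(T))\ge(1-m\gamma)h(\hat R)\ge(1-m\gamma)\hat X\ge\Big(1-\frac{(3m+2)\eta}\delta\Big)X(T)\ge(1-\varepsilon_T)X(T).$$
This is the first claim. The second follows from (1) and Lemma 2. $\square$

**Remarks:**

1. In Example 2.1 the bound does not depend on $n$, $A$, $w$ or $\alpha\in[0,1]$. In particular, proportional fairness and the core are attained asymptotically even with exponentially many groups.
2. The objective $\sum_i\phi_\alpha(R_i(T))$ of [2] has offline optimum $O(T^{1-\alpha})$. For $0\le\alpha<1$, its standard regret in the scheduling problem is therefore $O(T^{1/2-\alpha})$.
3. The order $T^{-1/2}$ cannot be improved over the class. Linear $W$ is the experts problem, whose cumulative regret is $\Omega(\sqrt T)$ [15].

### 3.3 The converse

We now drop the DRR assumption and state the characterization.

> **Theorem 2 (Characterization).** For any $W$ satisfying Assumption 2, the following are equivalent:
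>
> (a) $W$ has diminishing relative returns.
>
> (b) $W_\alpha$ is first-order learnable for every $\alpha\in[0,1)$.
>
> (c) $W_\alpha$ is learnable for every $\alpha\in[0,1)$.
>
> (d) $W_\alpha$ is learnable for a sequence of values $\alpha\uparrow1$.
>
> If $W$ is strictly quasi-concave, they are also equivalent to:
>
> (e) $W$ is first-order learnable.
>
> If $W$ is strictly quasi-concave and $m=2$, they are also equivalent to:
>
> (f) $W$ is learnable.

The necessity of (a) rests on the following lemma.

> **Lemma 6.** Let $W$ be strictly quasi-concave and learnable. Then $h$ is homogeneous of degree one, and
> $$\Big\langle s(R)-s(S),\ \frac{h(R)}{h(S)}\Big\rangle\ge0\qquad\text{for all }R,S\in\Omega .\tag{5}$$

**Proof outline:** The adversary begins with the constant demand $h(R)$. Demand might collapse afterwards, so the policy is forced to collect the rewards $R$. A second phase in the direction $h(S)$ then tests whether those rewards were a good investment. When the two phases are nearly parallel, this test forces homogeneity. When the first phase is very small, it gives (5). For $W_\alpha$ with $\alpha\uparrow1$, a single coordinate dominates (5), which yields submodularity. See Appendices 6.4 and 6.5.

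Lemma 6 already excludes many natural objectives. For example, $\sum_i\ln(1+R_i)$ is not learnable. Neither is $\sum_iR_i^{1-\alpha_i}$ when the exponents $\alpha_i\in(0,1)$ are not all equal. For $\alpha$-fairness with $\alpha>1$, nothing improves on the uniform split in the worst case.

> **Proposition 1.** Let $\alpha>1$ and $F(R)=(\sum_iR_i^{1-\alpha})^{1/(1-\alpha)}$, with offline optimum $F^*$. The uniform allocation guarantees $mF(R(T))\ge F^*(X(T))$. For every $c<m$ there is a $\delta>0$ such that, for every even $T$ and every policy, some demand sequence in $[\delta,1]^m$ gives $cF(R(T))<F^*(X(T))$.

See Appendix 6.6 for the proof.

## 4 High-probability bound for integral allocations with bandit feedback

Suppose now that each job goes to a single machine $I$, which earns $x_I$, and that only $x_I$ is observed. The adversary may react to earlier rounds, but it fixes $x\in[\delta,1]^m$ before $I$ is drawn.

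We run Algorithm 1 and draw $I$ from $y$. Put $\chi_i=\mathbb 1\{I=i\}/y_i$ and $\sigma_i=\theta_i^2/y_i$. In step 6 we update $U$ and $V$ by the observable quantities
$$\tilde u_i=\theta_i(x_i-\xi_i)\chi_i+\eta\sigma_i,\qquad\tilde v_i=d_i-q_ix_i\chi_i .$$

> **Theorem 3.** Let $W$ have DRR and let $\zeta\in(0,1)$. Set $\Lambda=\ln(4m/\zeta)$, $\eta=\sqrt{\Lambda/T}$ and $\gamma=28\eta/\delta$. Suppose that $\varepsilon'_T=35m\eta/\delta\le1/2$. Then, with probability at least $1-\zeta$, the realized rewards satisfy both conclusions of Theorem 1 with $\varepsilon'_T$ in place of $\varepsilon_T$.

**Regret analysis:** Expectations below are conditional on the past and on the current demand. The parameters satisfy $y_i\ge\max\{q_i/2,\,28\eta\}$ and $1\le\Lambda=\eta^2T\le\eta T$.

*The potential.* We have $\mathbb E\tilde u_i=u_i+\eta\sigma_i$ and $\mathbb E\tilde v_i=v_i$, and $|\eta\tilde u_i|,|\eta\tilde v_i|\le1$. The second moments satisfy
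$$\mathbb E\tilde u_i^2\le2\sigma_i+2\eta^2\sigma_i^2\le3\sigma_i,\qquad\mathbb E\tilde v_i^2\le d_i^2+q_i^2/y_i\le3 .$$
Although $\sigma_i$ can be large, the choice of $q$ ensures that $a_i\sigma_i\le b_iq_i/y_i\le2b_i$. By Lemma 5, the next value $\Phi'$ of the potential satisfies
$$\mathbb E\Phi'\le\Phi+\eta^2\Big(4\langle a,\sigma\rangle+3\sum_ib_i\Big)\le(1+11\eta^2)\Phi .$$
By Markov's inequality, except with probability $2me^{-\Lambda}$, the final potential is at most $e^{12\Lambda}$. In that case $U_i,V_i\le12\eta T$ for all $i$.

*The true demand.* We have
$$\mathbb Ee^{\eta(u_i-\tilde u_i)}\le e^{\eta u_i-\eta^2\sigma_i}(1-\eta u_i+\eta^2\sigma_i)\le1 .$$
Hence, except with further probability $me^{-\Lambda}$, every $i$ has $\sum_tu_i(t)\le U_i+\Lambda/\eta\le13\eta T$. This gives $\hat X\ge(1-13\eta/\delta)X(T)$.

*The true reward.* Write the reward of machine $i$ in a round as
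$$x_i\mathbb 1\{I=i\}=(1-m\gamma)q_ix_i\chi_i+Y_i .$$
Step 5 gives $Y_i\in[0,1]$ and $\mathbb EY_i\ge\gamma\delta=28\eta$. Thus $\mathbb Ee^{-Y_i}\le1-\mathbb EY_i/2\le e^{-14\eta}$. Except with further probability $me^{-\Lambda}$, every $i$ has $\sum_tY_i(t)\ge14\eta T-\Lambda\ge13\eta T$. On the other hand,
$$\hat R_i=1+V_i+\sum_tq_i(t)x_i(t)\chi_i(t)\le13\eta T+\sum_tq_i(t)x_i(t)\chi_i(t).$$
Therefore $R(T)\ge(1-m\gamma)\hat R$.

The total failure probability is at most $4me^{-\Lambda}=\zeta$. The invariant $\hat X\le h(\hat R)$ holds on every sample path. Since $28m+13\le35m$, the last step of the proof of Theorem 1 completes the argument. $\square$

## 5 Conclusion and open problems

Diminishing relative returns characterizes the welfare functions that can be learned at every level of $\alpha$-fairness with $\alpha<1$. Among strictly quasi-concave functions, it also characterizes those whose first-order optimality condition can be attained online. The class is the same with lookahead, with full information and with bandit feedback.

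We do not characterize ordinary learnability of one fixed $W$ when $m\ge3$. That property is strictly weaker than DRR. For example,
$$W(R)=\Big(R_1^{2/3}+(\sqrt{R_2}+\sqrt{R_3})^{4/3}\Big)^{3/2}$$
has the convex optimum $W^*(X)=\sqrt{X_1^2+(X_2+X_3)^2}$, so it is learnable by [1]. However, $g_2$ increases with $R_3$ when $R_1$ is large. By Theorem 2, this $W$ is not first-order learnable, and $W_\alpha$ is not learnable for any $\alpha$ sufficiently close to one. Describing all such exceptions, subject to the necessary conditions of Lemma 6, remains open. It would also be useful to find the optimal dependence of Theorem 1 on $m$ and $\delta$.

## 6 Appendix

### 6.1 Proofs of Lemmas 1 and 2

**Lemma 1.** The first claim is (1) applied with $S=\bar Xy/\rho_T$. For the second, the function
$$\omega(\tau)=W^*(\tau\bar X)=\sup\{W(S):S\in\Omega,\ \langle S,1/\bar X\rangle\le\tau\}$$
is nondecreasing and concave. If $\rho_T\le1$, the regret is nonpositive. If $1\le\rho_T\le2$, then
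$$\mathrm{Regret}_T\le\omega(1)-\omega(1/\rho_T)\le2(\rho_T-1)\big(\omega(1)-\omega(\tfrac12)\big)\le2(\rho_T-1)\Big(W(L\mathbf 1)-W\big(\tfrac{\ell}{2m}\mathbf 1\big)\Big).\qquad\square$$

**Lemma 2.** Put $\kappa=\langle\nabla W(R),R\rangle>0$. Differentiating $g=\nabla W/\kappa$ gives
$$M=N+gp^\top,\qquad\text{where } N=-\nabla^2W/\kappa\succeq0\text{ and }p=\nabla\kappa/\kappa .$$
Homogeneity of $g$ gives $MR=g$. Differentiating $\langle g(R),R\rangle=1$ gives $M^\top R=g$. Hence
$$0=(M-M^\top)R=\langle p,R\rangle g-p .$$
So $p$ is parallel to $g$, and $M$ is symmetric. Any vector can be written as $z=z_0+\tau R$ with $\langle g,z_0\rangle=0$, and then $z^\top Mz=z_0^\top Nz_0+\tau^2\ge0$.

Since $Dg$ is symmetric and $\Omega$ is convex, $g=\nabla\psi$ for a function $\psi$, which is concave. The identity $\langle\nabla\psi(R),R\rangle=1$ shows that $F=e^\psi$ is homogeneous of degree one. Each level set of $F$ is a radial graph over the open simplex, so it is connected. Its normal is parallel to $\nabla W$, so $W$ is constant on it. Both functions increase strictly along rays. Thus $W$ is a strictly increasing function of $F$. $\square$

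### 6.2 Proof of Lemma 3

Let $J=\{i:d_i>0\}$. Fix $S\in\Omega$, and abbreviate $M=M(S)$ and $g=g(S)$. The matrix $M$ is symmetric, positive semidefinite and entrywise nonnegative. Also $MS=g>0$ and $S^\top MS=1$.

No row of $M$ vanishes, so positive semidefiniteness forces $M_{ii}>0$. Hence $(Md)_i>0$ for $i\in J$. We claim that
$$\Sigma:=\sum_{i\in J}\frac{d_ig_i^2}{(Md)_i}\le1 .\tag{6}$$
Let $c_i=g_i/(Md)_i$ for $i\in J$, let $c_i=0$ otherwise, and put $z=cd$. Then $\Sigma=\langle z,g\rangle=z^\top MS$. By symmetry and nonnegativity of the entries of $M$,
$$\Sigma=\sum_ic_i^2d_i(Md)_i=\sum_{i,j}M_{ij}d_id_j\frac{c_i^2+c_j^2}2\ \ge\ \sum_{i,j}M_{ij}d_id_jc_ic_j=z^\top Mz .$$
The Cauchy–Schwarz inequality for $M$ gives
$$\Sigma^2=(z^\top MS)^2\le(z^\top Mz)(S^\top MS)\le\Sigma ,$$
which proves (6).

For $i\in J$ and $\tau\in[0,1]$, define
$$k_i(\tau)=\frac{\partial}{\partial\tau}h_i(R+\tau d)=\frac{(M(R+\tau d)\,d)_i}{g_i(R+\tau d)^2}>0 .$$
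Then $h_i(R+d)-h_i(R)=\int_0^1k_i>0$. By Jensen's inequality and (6) at the points $S=R+\tau d$,
$$\sum_{i\in J}\frac{d_i}{\int_0^1k_i(\tau)\,\mathrm d\tau}\le\int_0^1\sum_{i\in J}\frac{d_i}{k_i(\tau)}\,\mathrm d\tau\le1 .\qquad\square$$

### 6.3 Proof of Lemma 5

Lemma 4 gives $0\le d\le\xi\le\mathbf 1$, and the bounds on $u$ and $v$ follow.

If $\theta_i=1$, then $u_i=x_i-\xi_i$. If $\theta_i<1$, the job ran out at or before machine $i$. In that case $b_i\le\lambda$, so $\xi_i=1\ge x_i$. In both cases $u_i\ge x_i-\xi_i$.

If $q_i>0$, then $b_i\ge\lambda$, so $b_i\xi_i=\lambda$. Hence $\langle b,q\xi\rangle=\lambda\sum_iq_i=\lambda$. Also $\langle b,d\rangle\le\lambda$. This is trivial if $\lambda=0$, and otherwise it follows from $b_i\xi_i\le\lambda$ and $\sum_id_i/\xi_i\le1$. Since $a\theta=bq$,
$$\langle a,u\rangle+\langle b,v\rangle=\langle bq,x-\xi\rangle+\langle b,d\rangle-\langle bq,x\rangle=\langle b,d\rangle-\lambda\le0 .\qquad\square$$

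### 6.4 The two-phase adversary and the proof of Lemma 6

> **Lemma 7.** Let $W$ be strictly quasi-concave, and let $R,\xi\in\Omega$.
>
> (i) If $W$ is learnable, some $y\in\Delta$ satisfies $W(R+\xi y)\ge W^*(h(R)+\xi)$.
>
> (ii) If $W$ is first-order learnable, some $y\in\Delta$ satisfies $h(R+\xi y)\ge h(R)+\xi$.

*Proof.* For all large $n$, the vectors $2h(R)$ and $2\xi$ lie in $[1/n,n]^m$. For this range, choose an even horizon and a policy whose regret is at most $1/n$ on every sequence. In case (ii), Lemma 1 lets us require $\rho_T\le1+1/n$ of the same policy.

Consider two sequences that both equal $2h(R)$ during the first half. The first continues with $\mathbf 1/n$ and the second with $2\xi$. Let $y_n^0$ be the average allocation in the common first half. Let $y_n$ be the average allocation in the second half of the second sequence. Pass to a subsequence along which $y_n^0\to y^0$ and $y_n\to y$.

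On the first sequence $\bar X\ge h(R)$, so the average reward $\bar R_n$ satisfies $W(\bar R_n)\ge W(R)-1/n$. Also $\bar R_n\to Z:=h(R)y^0$. The point $Z'=(Z+R)/2$ lies in $\Omega$, and concavity and continuity give $W(Z')\ge W(R)$. But $\langle g(R),Z'\rangle=1$. By (1) and strict quasi-concavity, $R$ is the unique maximizer of $W$ on this hyperplane. Hence $Z=R$.

On the second sequence $\bar X=h(R)+\xi$, and the average reward tends to $R+\xi y$. Both claims follow by passing to the limit. $\square$

This proof also applies to policies that see $x(t)$ before choosing $y(t)$. It applies as well to randomized policies that meet their guarantee with probability greater than $1/2$ on each sequence. Indeed, for each $n$ some outcome of the random choices then succeeds on both sequences.

**Proof of Lemma 6.** *Step 1: a comparison inequality.* For $R,S\in\Omega$ put
$$r=\frac{h(R)}{h(S)},\qquad\mu=\langle s(R),r\rangle=\langle g(S),R\rangle .$$
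Suppose that $\mu<1$, and take $\xi=(1-\mu)h(S)$. Every $y\in\Delta$ has $\langle g(S),R+\xi y\rangle=1$, so $W(R+\xi y)\le W(S)$ by (1). Under the demand $h(R)+\xi$, the fixed allocation $s(S)$ earns $S+S(r-\mu\mathbf 1)$. Lemma 7(i) therefore gives
$$W\big(S+S(r-\mu\mathbf 1)\big)\le W(S)\qquad\text{whenever }\mu<1 .\tag{7}$$

*Step 2: homogeneity.* The map $h$ is continuous. It is injective, because two points with the same image maximize $W$ on the same hyperplane. By invariance of domain, $h$ is a homeomorphism onto an open set.

Fix $S$, and fix $\tau<1$ close enough to one that $\tau h(S)$ lies in this open set. For $z\in\mathbb R^m$ and small $\epsilon\ge0$, define $R_\epsilon$ by
$$h(R_\epsilon)=(\tau\mathbf 1+\epsilon z)\,h(S).$$
For the pair $(R_\epsilon,S)$ we have $\mu=\tau+\epsilon\langle s(R_\epsilon),z\rangle<1$ and
$$r-\mu\mathbf 1=\epsilon\big(z-\langle s(R_\epsilon),z\rangle\mathbf 1\big).$$
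Expanding (7) to first order as $\epsilon\downarrow0$ gives $\langle s(S)-s(R_0),z\rangle\le0$. Since $z$ is arbitrary, $s(R_0)=s(S)$. Thus $R_0=h(R_0)s(R_0)=\tau S$, that is, $h(\tau S)=\tau h(S)$.

Differentiating from the left at $\tau=1$ gives $Dh(S)S=h(S)$ for every $S$. By Euler's theorem, $h$ is homogeneous of degree one.

*Step 3: inequality (5).* Take any $R,S\in\Omega$ and apply (7) to $(\epsilon R,S)$ for small $\epsilon>0$. By homogeneity, $r$ and $\mu$ become $\epsilon r$ and $\epsilon\mu$. The first-order term gives $\langle s(S),r\rangle\le\mu=\langle s(R),r\rangle$. $\square$

### 6.5 Proof of Theorem 2

Equation (3) and Theorem 1 show that (a) implies (b). Lemma 1 shows that (b) implies (c), and (c) clearly implies (d). Taking $\alpha=0$ shows that (a) implies (e) and (f).

For the reverse implications, it suffices to show that $g$ is homogeneous of degree $-1$ and that $g_i$ is nonincreasing in $R_j$ for $j\ne i$. Monotonicity in $R_i$ then follows from Lemma 2.

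**(d) implies (a).** For $\alpha>0$ the function $W_\alpha$ is strictly concave, so Lemma 6 applies along the given sequence. It shows that $s^{(\alpha)}$ is invariant under scaling. By (3), so is $s$, and hence $g$ is homogeneous of degree $-1$.

Fix $i$, and let $P,Q\in\Omega$ satisfy $P_i=Q_i$ and $P_k<Q_k$ for all $k\ne i$. Apply (5) to $W_\alpha$ at $R=P^{1/(1-\alpha)}$ and $S=Q^{1/(1-\alpha)}$. Using (3) and $h^{(\alpha)}(R)=R/s^{(\alpha)}(R)$, we obtain
$$\sum_k\big(s_k(P)-s_k(Q)\big)\frac{s_k(Q)}{s_k(P)}\Big(\frac{P_k}{Q_k}\Big)^{1/(1-\alpha)}\ge0 .$$
As $\alpha\uparrow1$, every term with $k\ne i$ tends to zero. Hence $s_i(P)\ge s_i(Q)$, which is $g_i(P)\ge g_i(Q)$. By continuity, $g_i$ is nonincreasing in every other coordinate.

**(e) implies (a).** Lemmas 1 and 6 give homogeneity. Fix $R$, $j$ and $\tau>0$. Apply Lemma 7(ii) with $\xi=\tau e_j+\epsilon\mathbf 1$, and let $\epsilon\downarrow0$. By compactness of $\Delta$, there is a $\tau'\in[0,\tau]$ with
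$$h(R+\tau'e_j)\ge h(R)+\tau e_j .$$
Coordinate $j$ forces $\tau'>0$. Dividing by $\tau'$ and letting $\tau\downarrow0$ gives $\partial_jh_i(R)\ge0$ for every $i$.

**(f) implies (a).** Lemma 6 gives homogeneity. Let $S=R+\tau e_2$ with $\tau>0$, and suppose that $g_1(R)<g_1(S)$. Then $s_1(R)<s_1(S)$, and so $s_2(R)>s_2(S)$. The ratios
$$r_k=\frac{h_k(R)}{h_k(S)}=\frac{R_k\,s_k(S)}{S_k\,s_k(R)}$$
therefore satisfy $r_1>1>r_2$. The left side of (5) equals $(s_1(R)-s_1(S))(r_1-r_2)<0$, a contradiction. The argument for $g_2$ is symmetric. $\square$

### 6.6 Proof of Proposition 1

The uniform allocation has $mR(T)=X(T)\ge X(T)y$ for every $y\in\Delta$. This proves the upper bound.

For the lower bound, take a small $\epsilon>0$ and let $\delta=\epsilon^2$. Use the demand $\epsilon\mathbf 1$ during the first half. Some machine $i$ receives an average share of at most $1/m$. In the second half, give this machine the demand $\epsilon^2$ and every other machine the demand $1$. Since $\alpha>1$,
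$$F(R(T))\le R_i(T)\le\frac{\epsilon T}2\Big(\frac1m+\epsilon\Big).$$
Compare with the fixed allocation that gives $\sqrt\epsilon$ to each other machine and the rest to machine $i$. It shows that
$$F^*(X(T))\ge\frac{\epsilon T}2\Big((1-m\sqrt\epsilon)^{1-\alpha}+(m-1)\epsilon^{(\alpha-1)/2}\Big)^{1/(1-\alpha)} .$$
The ratio of these two bounds does not depend on $T$ and tends to $m$ as $\epsilon\downarrow0$. $\square$
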